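# Optimistic Mirror Descent in Zero-Sum Games: No Shortcut to the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic mirror descent (OMD) converges in zero-sum games even when they have many equilibria, and it is natural to ask which one it selects. We show that, under entropic regularization, this question has no efficient answer. It is EXP-hard to tell whether the method, started from the uniform distribution, ends up with 99% of its mass on one optimal pure strategy or on another. This holds in symmetric games of a fixed size and for every constant step-size in the standard convergence range. Consequently, no polynomial-time algorithm approximates the limit, with no complexity assumption needed. Nor is the limit described, even roughly, by any implicit regularizer built from algebraic operations, exponentials and logarithms. The proof uses the damping created by the extra-gradient step to do arithmetic with exponentially many correct digits.

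## 1. Introduction

When an optimization problem has many solutions, the algorithm decides which one is returned. A convergence theorem is therefore only part of the description of a training method, and much effort goes into identifying the method's implicit bias. In the best case the bias is variational: among all solutions, the method returns the one closest to its starting point.

For saddle-point problems, convergence itself requires care. Mertikopoulos et al. (2018) studied optimistic mirror descent, the mirror-prox method of Nemirovski (2004), in a class of problems they called coherent. Their Theorem 4.1 asserts that the iterates converge to a solution, and they stress that the solution need not be unique. For the related single-call method with entropic regularization, convergence was proved by Daskalakis and Panageas (2018) under uniqueness and by Orabona (2026) without it; Cai et al. (2024) showed that it can be very slow. These results do not identify the limit when there are several equilibria. In games with an interior equilibrium, entropic OMD selects the equilibrium of maximum entropy (Proposition 2.2), and Leal (2026) reports the same selection for regularized solvers in a range of experiments. One could thus hope to complete the convergence theorem with a description of its limit.

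There are precedents for such a hope being disappointed. It is PSPACE-hard to predict the equilibrium found by the Lemke–Howson algorithm (Goldberg et al., 2013), the solution found by Dantzig's simplex rule (Fearnley and Savani, 2015), or the behavior of online gradient descent on a cyclic data stream (Chatziafratis et al., 2019). Closest to our setting, Andrade et al. (2022) embedded Turing machines in the replicator dynamics of general-sum games, and time-bounded machines in multiplicative weights. OMD in a zero-sum game is far more constrained. Its Bregman divergence from every equilibrium is nonincreasing, and from the uniform start it is at most logarithmic in the number of strategies.

We show that predicting its limit is nevertheless hard for exponential time (Theorem 3.1). The games have a fixed number of strategies, and the two candidate limits are almost as far apart as the simplex allows. Unlike PSPACE-hardness, this gives an unconditional lower bound (Corollary 3.2). It also excludes closed-form variational descriptions of the limit, whatever their computational cost (Corollary 3.3).

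We borrow the encoding of Turing machines by piecewise affine maps (Moore, 1990; Koiran et al., 1994). We also use the Hamiltonian view of zero-sum learning (Akin and Losert, 1984; Ostrovski and van Strien, 2011), in which optimism acts as dissipation (see, e.g., Lazarsfeld et al., 2026). The main difficulty is precision. An exponentially long tape needs doubly exponentially small errors, whereas payoffs of polynomial bit-length give only exponentially small discretization errors. We therefore let OMD execute each instruction by converging in a small subgame, so that the outcome is fixed by linear conservation laws.

## 2. Problem setup and preliminaries

**2.1. Symmetric zero-sum games.** Let $S$ be a skew-symmetric $N\times N$ matrix with entries in $[-1,1]$, and consider
$$\min_{x_1\in\Delta_N}\max_{x_2\in\Delta_N}\,-x_1^\top Sx_2 .$$
The solutions are the pairs of *optimal* strategies, that is, of points $x\in\Delta_N$ with $Sx\le0$. A pure strategy is optimal exactly when its row is nonnegative.

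**2.2. The method.** Both players use the entropic regularizer, receive exact gradients and start from the uniform distribution $X_1$. Their strategies then coincide and follow
$$X_{n+1/2,i}\propto X_{n,i}\,e^{\gamma_n(SX_n)_i},\qquad X_{n+1,i}\propto X_{n,i}\,e^{\gamma_n(SX_{n+1/2})_i}.\tag{OMD}$$
The step-size condition of Mertikopoulos et al. reads $0<\inf\gamma_n\le\sup\gamma_n<1$.

Define the cumulative play by $Y_1=0$, $Y_{n+1/2}=Y_n+\gamma_nX_n$ and $Y_{n+1}=Y_n+\gamma_nX_{n+1/2}$. For integer and half-integer $t$, we then have
$$X_{t,i}=e^{U_{t,i}}/Z_t,\qquad U_t=SY_t,\qquad Z_t=\textstyle\sum_ie^{U_{t,i}}.$$
We call $U_{t,i}$ the *score* of strategy $i$. Sums over a set $I$ of strategies are written $X_t(I)$ and $Y_t(I)$.

**Lemma 2.1.** *If $0<\gamma_n\le1$ for all $n$, then*
$$\tfrac12(1-\gamma_n^2)\|X_{n+1/2}-X_n\|_1^2\le\log(Z_n/Z_{n+1})\le\tfrac12\gamma_n^2\max_{i,j}S_{ij}^2.$$
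*Hence $Z_n\le N$ and $U_{n,i}\le\log N$. If the pure strategy $i$ is optimal, $X_{n,i}$ is nondecreasing.*

**Proposition 2.2.** *If $0<\inf\gamma_n\le\sup\gamma_n<1$, then $X_n$ converges to an optimal strategy. If some optimal strategy is interior, the limit is the optimal strategy of maximum entropy.*

We claim no novelty for these facts. We prove them in Appendix A because, as Orabona (2026) observes, the original convergence argument is incomplete at the boundary of the simplex.

## 3. Equilibrium selection

Games with an interior equilibrium are null-coherent in the terminology of Mertikopoulos et al., and for them the limit solves a convex program. Our main result describes what can happen in general.

**Theorem 3.1.** *For every language $\mathcal L\in\mathrm{EXP}$ and every $\varepsilon>0$, there are an integer $N$ and a polynomial-time map from words $w$ to rational skew-symmetric $N\times N$ matrices $S^w$ with the following properties.*

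*a) The largest entry of $S^w$ is $1$, and pure strategies $1$ and $2$ are both optimal.*

*b) For every step-size sequence with values in $[2^{-|w|},1]$,*
$$\lim_n X_{n,1}\ge1-\varepsilon\ \text{ if }w\in\mathcal L,\qquad \lim_nX_{n,2}\ge1-\varepsilon\ \text{ if }w\notin\mathcal L.$$

Solving these games is trivial, so all the difficulty lies in the selection. Fix a constant step-size $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. Say that a function *predicts* OMD in dimension $N$ if it estimates $\lim_nX_{n,1}$ from $S$ with error less than $1/2-\varepsilon$. For comparison, the constant estimate $1/2$ has error at most $1/2$.

**Corollary 3.2.** *There are $N$ and $c>0$ such that no deterministic algorithm predicts OMD in dimension $N$ in time $2^{O(b^c)}$, where $b$ is the bit-length of $S$.*

**Corollary 3.3.** *There is $N$ such that no function definable in an o-minimal expansion of the real field predicts OMD in dimension $N$.*

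By Wilkie (1996), Corollary 3.3 covers every rule that minimizes, over the equilibria, an expression built from algebraic operations, $\exp$ and $\log$. The expression may depend on the game. The corollary also covers limits of such regularization paths, including the limiting logit equilibrium.

## 4. The construction

**4.1. The program.** Take a deterministic one-tape machine deciding $\mathcal L$ in exponential time. Its states are $1,\dots,Q$, where $Q$ accepts, and it stays put after halting. Its symbols are $0,\dots,A-1$, where $0$ is blank and $A\ge3$. With $B=2A^2$, encode state $\sigma$ and tape $(d_l)$, with the head at $l=0$, by
$$q_1=A^2\sigma+\sum_{l\ge0}d_lB^{-l},\qquad q_2=\sum_{l\ge0}d_{-1-l}B^{-l}.$$
Then $q_1+Aq_2\in[m,m+\frac12]$, where $m=A^2\sigma+Ad_{-1}+d_0$ is the *label* of the configuration. On configurations with label $m$, one step of the machine is an affine map $F_m=(F_{m,1},F_{m,2})$ of $(q_1,q_2)$. We add the label $m=1$ and let $F_1$ be the constant map giving the initial configuration on input $w$.

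One *round* of our program acts on registers $q_0,\dots,q_4$ as follows.

1. Set $q_0\leftarrow q_1+Aq_2$, then $q_3\leftarrow q_1$, then $q_4\leftarrow q_2$.
2. For each label $m$ in increasing order and for $i=1,2$: if $q_0>m-\frac14$, set $q_i\leftarrow F_{m,i}(q_3,q_4)$.
3. If $q_0>A^2Q-\frac14$, set $q_3\leftarrow0$.

Immediately before each assignment to $q_i$, we insert a *clearing* instruction $q_i\leftarrow0$ with the same guard. This gives a fixed number $P$ of instructions. Each has the form $q_i\leftarrow\varphi(q)$, possibly guarded by $q_0>r$, where $\varphi$ is affine and involves neither $q_i$ nor $q_0$. Guarded instructions have $i\ne0$.

From $(q_1,q_2)=(1,0)$, the first round writes the input and each later round performs one machine step. The last instruction is executed exactly in the rounds that start in the accepting state.

**4.2. Parameters.** Fix an integer $K\ge\max\{16,P,4/\varepsilon\}$ and put $N=K^3$. Let $s\ge|w|$ be an integer polynomial in $|w|$, with a sufficiently large constant term, such that the machine halts within $2^s$ steps. Set
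$$M=K^{2s^2},\qquad k=14s^2,\qquad\theta=M^{27}\sqrt M,\qquad\delta_0=M^{-60},\qquad\delta=M^{-200}.$$

**4.3. The processor.** Let $z=(c,q,p)\in\mathbb R^2\times\mathbb R^5\times\mathbb R^5$. On affine functions of $z$, define a skew-symmetric bilinear bracket by
$$\{c_2,c_1\}=M^{-26},\qquad\{q_i,p_i\}=\beta_i,\qquad\beta_0=M^{104},\quad\beta_1=\dots=\beta_4=M^{110}.$$
Constants and all other pairs of coordinates have bracket zero.

Fix a rational convex $P$-gon $\{c:\ell_j(c)\le0\text{ for all }j\in\mathbb Z/P\}$, with sides numbered counterclockwise. Side $j$ contributes one strategy, to which we attach the function $v_j=M^{13}\ell_j(c)$. Then $\omega_j=\{v_{j+1},v_j\}$ is a positive constant.

The $j$-th instruction, $q_i\leftarrow\varphi(q)$, contributes a *gate* $\mathsf G_j$. It consists of sixteen strategies indexed by $e\in\{\pm1\}^4$, with functions
$$v_{j,e}=\frac{v_j+v_{j+1}}2+\frac{e_1(q_i-\varphi(q))+e_2p_i}{M}+\begin{cases}M(e_3q_0+e_4p_0-r)&\text{if guarded by }q_0>r,\\ M^{12}&\text{if unguarded.}\end{cases}$$
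The sides and gates form the *processor*.

Let $\bar z$ have $c$ at the midpoint of side $1$, $q_1=1$, and all other coordinates zero. For a processor strategy $a$ with function $v_a$, put $\theta_a=k-v_a(\bar z)$. Thus $k\le\theta_a=O(M^{13})$.

**4.4. The game.** We add:

- two *outputs* $\mathsf o_+,\mathsf o_-$, which are strategies $1$ and $2$;
- two *triggers* $\mathsf t_+,\mathsf t_-$, with $\theta_{\mathsf t_+}=\theta$ and $\theta_{\mathsf t_-}=\theta-M$;
- a *reservoir* $\mathsf R$ of $K-2$ identical strategies;
- a *loader* $\mathsf L$ of $N-K-2-17P\ge N/2$ identical strategies.

The following table, completed by skew-symmetry and zeros, defines $S$.

| Row | Column | Entry |
|---|---|---|
| processor strategy $a$ | processor strategy $a'$ | $\delta\{v_a,v_{a'}\}$ |
| $\mathsf L$ | processor strategy or trigger $a$ | $\delta_0\theta_a$ |
| $\mathsf R,\ \mathsf o_\pm$ | $\mathsf L$ | $\delta_0$ |
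| $\mathsf t_\pm$ | $\mathsf R$ | $\delta$ |
| $\mathsf o_\pm$ | the trigger of the same sign | $\delta$ |
| $\mathsf t_+$ | $\mathsf G_P$ | $\delta$ |

To obtain $S^w$, let three of the loader's strategies also play Rock–Paper–Scissors with payoffs $\pm1$. By induction their masses stay equal, so these payoffs cancel and the trajectory is unchanged. We therefore analyze $S$.

**4.5. Outline of the analysis.** First, the loader writes $\bar z$ into the scores, suppresses the triggers and dies out (Appendix B). Next, a small amount of mass circulates around the polygon and visits the gates whose guards hold. While it sits in a gate, the extra-gradient step drives $q_i-\varphi(q)$ to zero (Appendix C). Meanwhile the triggers recover slowly. Trigger $\mathsf t_-$ has a head start, which $\mathsf t_+$ overcomes only if the machine accepts. The first trigger to recover transfers most of the reservoir's mass to its own output (Appendix D).

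## 5. Conclusions

The convergence theorem for OMD cannot be strengthened to an efficiently computable or closed-form description of the limit, even for bilinear problems of fixed dimension. Our result concerns the entropic extra-gradient method in exact arithmetic, with payoffs of widely different magnitudes. We do not prove a matching upper bound, and we do not treat the Euclidean or single-call variants.

## Appendix A. Basic properties of the method

Let $D$ be the Kullback–Leibler divergence and $h(x)=\sum_ix_i\log x_i$.

*Proof of Lemma 2.1.* Pair the identity $\log(X_{n+1}/X_n)=\gamma_nSX_{n+1/2}+\log(Z_n/Z_{n+1})$ with $X_{n+1/2}$. By skew-symmetry,
$$\log(Z_n/Z_{n+1})=D(X_{n+1/2},X_n)-D(X_{n+1/2},X_{n+1}).$$
Hoeffding's lemma gives $D(x,x')\le\frac12\|v\|_\infty^2$ whenever $x'\propto xe^v$. With $v=-\gamma_nSX_n$, this proves the upper bound. With $v=\gamma_nS(X_{n+1/2}-X_n)$, it bounds the second divergence by $\frac12\gamma_n^2\|X_{n+1/2}-X_n\|_1^2$, and Pinsker's inequality gives the lower bound. Finally, a strategy with a nonnegative row has a nondecreasing score. ∎

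*Proof of Proposition 2.2.* By Tucker (1956), there is an optimal $\bar x$ with $(S\bar x)_j<0$ for every $j$ outside its support $I$. We have
$$0\le-\langle S\bar x,Y_n\rangle=\langle\bar x,U_n\rangle\le\log N.$$
So $Y_n$ is bounded outside $I$, the scores in $I$ are bounded below, and $Z_n\ge1$. Lemma 2.1 now gives $X_{n+1/2}-X_n\to0$.

Hence any cluster point $x$ has support $I$, and $Sx$ is constant on $I$. The constant is $x^\top Sx=0$. Therefore
$$D(x,X_n)=h(x)+\langle Sx,Y_n\rangle+\log Z_n$$
converges, necessarily to $0$, and $X_n\to x$. Since scores are bounded above, $Sx\le0$.

If an interior optimal strategy exists, every optimal $x'$ satisfies $Sx'=0$. Then $0\le D(x',X_n)=h(x')+\log Z_n\to h(x')-h(x)$. ∎

For $\xi\in\mathbb R^2$, let $E(\xi)=\log\cosh\xi_1+\log\cosh\xi_2$ and $J\xi=(\xi_2,-\xi_1)$.

**Lemma A.1.** *Let $\xi^+=\xi+\lambda J\tanh(\xi+\lambda'J\tanh\xi)$, where $\lambda>0$ is sufficiently small and $\lambda'/\lambda\in[0.9,1.1]$. Then $|E(\xi^+)-E(\xi)|=O(\lambda^2)$, uniformly in $\xi$. If $E(\xi)\le1$, then $E(\xi^+)\le(1-\kappa\lambda^2)E(\xi)$ for an absolute constant $\kappa>0$.*

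*Proof.* Put $g=\tanh\xi=\nabla E(\xi)$ and $H=\nabla^2E(\xi)$. The derivatives of $E$ are bounded, so
$$\xi^+-\xi=\lambda Jg+\lambda\lambda'JHJg+O(\lambda^3|g|^2).$$
Taylor's formula gives
$$E(\xi^+)-E(\xi)=-(\lambda\lambda'-\tfrac12\lambda^2)\,(Jg)^\top H(Jg)+O(\lambda^3|g|^2).$$
On $\{E\le1\}$, the matrix $H$ is uniformly positive definite and $|g|^2$ is at least a constant multiple of $E$. ∎

## Appendix B. Analysis of the loading phase

From now on, asymptotic notation refers to $s\to\infty$ and is uniform in the word and the step-sizes. Constants may depend on the machine and on $K$. Note that $\gamma_n=M^{-o(1)}$.

All entries of $S$ are $O(M^{-32.5})$, and those not involving the loader are $O(M^{-92})$. In particular, $X_{n+1/2,a}=(1+o(1))X_{n,a}$ for every strategy $a$. The outputs have nonnegative scores, so $1\le Z_t\le(1+o(1))N$.

Put $\alpha_t=\delta_0Y_t(\mathsf L)$ and $y_t^\pm=\delta Y_t(\mathsf t_\pm)$. Dropping the time index on $U$, $Y$ and $y^\pm$, the individual scores outside the processor are
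$$\begin{aligned}
U_{\mathsf R}&=\alpha_t-y^+-y^-,\qquad U_{\mathsf o_\pm}=\alpha_t+y^\pm,\\
U_{\mathsf t_+}&=-\theta\alpha_t+\delta\,[Y(\mathsf R)-Y(\mathsf o_+)+Y(\mathsf G_P)],\\
U_{\mathsf t_-}&=-(\theta-M)\alpha_t+\delta\,[Y(\mathsf R)-Y(\mathsf o_-)],\\
U_{\mathsf L}&=\delta_0\Big[\sum\nolimits_a\theta_aY_a-Y(\mathsf R)-Y(\mathsf o_+)-Y(\mathsf o_-)\Big],
\end{aligned}\tag{B.1}$$
where $a$ ranges over the processor and the triggers. By Lemma 2.1,
$$\alpha_n+y_n^\pm\le\log N.\tag{B.2}$$

Let $\rho_n=\delta_0\sum_{l<n}\gamma_l$. Let $n_0$ be the first $n$ with $\rho_n\ge M$, and put $\alpha=\alpha_{n_0}$.

**Lemma B.1.** *We have $Z_{n_0}=(1-o(1))N$, $U_{n_0,\mathsf L}=-(1+o(1))M$ and $\alpha=2\log K+o(1)$. In particular, $e^{-\alpha k}=M^{-14+o(1)}$.*

*Proof.* Up to $n_0$, the step-sizes sum to $O(M^{61})$. Thus $Z_n=(1-o(1))N$ by Lemma 2.1, and the entries not involving the loader contribute $o(1)$ to every score.

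By (B.1), $U_{n,\mathsf L}\ge-\rho_n$. Hence $X_{n+1/2}(\mathsf L)\ge e^{-\rho_n}/3$, and so $\alpha_n\ge\min\{\rho_n,1\}/10$.

A processor strategy or trigger $a$ has score $-\theta_a\alpha_n+o(1)$, so its mass is $O(e^{-\theta_a\min\{\rho_n,1\}/10})$. Summing, and using $\delta_0\theta_a=o(1)$ and $\theta_a\ge k\to\infty$, we get
$$\delta_0\theta_aY_{n_0,a}=O(1+M\theta_ae^{-\theta_a/10})=o(M).$$
Also $\alpha=O(1)$ by (B.2). The reservoir and outputs therefore account for all but $o(M)$ of $\rho_{n_0}$, and (B.1) gives the loader's score. Finally, $Z_{n_0}=Ke^\alpha+o(1)$, which determines $\alpha$. ∎

## Appendix C. Analysis of the processor

We measure *time* by $\tau_n=\delta\sum_{l<n}\gamma_l$. Let $n_*$ be the first $n\ge n_0$ such that $U_{n,\mathsf L}>-M/2$ or $\tau_n>3\alpha\theta$. This appendix concerns the steps from $n_0$ to $n_*$, of which there are $M^{O(1)}$.

Call a quantity *negligible* if its absolute value is at most $e^{-\Omega(M)}$, and write $\approx$ for equality up to such a quantity. Negligibility survives square roots and multiplication by fixed powers of $M$. In our range of steps the loader's mass is negligible, so $\alpha_t\approx\alpha$.

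Define $z_t$ by requiring, for every affine $f$, that
$$\alpha\,[f(z_t)-f(\bar z)]=\delta\sum_{a\in\text{processor}}\{f,v_a\}\,Y_{t,a}.\tag{C.1}$$
By the definition of $S$, each processor strategy $a$ has score
$$U_{t,a}\approx\alpha v_a(z_t)-\alpha k-y_t^+\,\mathbf 1[a\in\mathsf G_P].\tag{C.2}$$
Since $\|Y_{n_0}\|_1=O(M^{61})$, we have $z_{n_0}=\bar z+O(M^{-30})$.

For gate $j$, we use the following coordinates on the $c$-plane:
$$\psi=\tfrac\alpha2(v_{j+1}-v_j),\qquad\chi=\tfrac\alpha2(v_j+v_{j+1}).$$
Sides $j$ and $j+1$ lie on $\{\chi=-|\psi|\}$. An *episode* of gate $j$ ends at the first integer step at which $\psi$ is at least its value at the midpoint of side $j+1$. An episode of gate $j+1$ then begins. The first episode, of gate $1$, begins at $n_0$.

Guards are evaluated through the quantity
$$\Gamma=\frac{E(\alpha Mq_0,\alpha Mp_0)}{\alpha M}=|q_0|+|p_0|+O(1/M).$$
A gate is *open* if it is unguarded or if $\Gamma>r$ at the start of its episode. Otherwise it is *closed*.

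**Lemma C.1.** *Let gate $j$ have instruction $q_i\leftarrow\varphi(q)$. Suppose that at the start of its episode:*

- *$c$ is within $o(1)$ of the midpoint of side $j$, and $|\alpha v_j|\le s/2$;*
- *$(q,p)=O(1)$, and either $\varphi$ is constant or $p_i\approx0$;*
- *$|\Gamma-r|\ge1/8$ if the gate is guarded.*

*Then, during the episode, the processor has mass $M^{-14+o(1)}$. The other gates have negligible mass, as does gate $j$ if it is closed. If the episode is completed, the following also hold.*

*a) It takes time $M^{27+o(1)}$ and ends with $c$ within $O(1/M)$ of the midpoint of side $j+1$.*

*b) The final value of $\alpha v_{j+1}$ differs from the initial value of $\alpha v_j$ by $O(M^{-3/4}+\eta)$, where $\eta$ is the increase of $y^+$ during the episode.*

*c) If the gate is open, $\delta Y(\mathsf G_j)$ increases by $\Omega(M)$, and at the end $q_i\approx\varphi(q)$ and $p_i\approx0$.*

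*d) Apart from (c), the net change of $(q,p)$ is negligible, except that an open guarded gate may move $(q_0,p_0)$ while changing $\Gamma$ by $o(1)$.*

*Proof.* Put $\xi=\frac\alpha M(q_i-\varphi(q),\,p_i)$ and $\zeta=\alpha M(q_0,p_0)$. Define
$$\Phi=\log16+E(\xi)-y^+\mathbf 1[j=P]+\begin{cases}E(\zeta)-\alpha Mr&\text{if guarded,}\\ \alpha M^{12}&\text{if unguarded.}\end{cases}$$
Let $\Phi_0$ be its initial value. Then $\Phi_0=\Theta(M^{12})$ for an unguarded gate, $\Phi_0=\Theta(M)$ for an open guarded gate, and $\Phi_0=-\Theta(M)$ for a closed gate.

By (C.2), up to negligible relative errors, the masses of side $j$, side $j+1$ and gate $j$ equal $e^{\chi-\alpha k}/Z_t$ times $e^{-\psi}$, $e^{\psi}$ and $e^\Phi$ respectively.

Let $G(\psi,\Phi)=\log(2\cosh\psi+e^\Phi)$. We show by induction over the steps that $\psi$ increases and that
$$|\chi+G(\psi,\Phi_0)|\le s,\qquad|\Phi-\Phi_0|\le1+\log N,\qquad\|(q,p)\|_\infty\le M^7.\tag{C.3}$$
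These bounds hold initially, when $\chi+G(\psi,\Phi_0)\approx\alpha v_j$. Assume that they hold up to the current step. The estimates below then cover all updates up to and including the next one.

*Step 1: masses.* Since $G(\psi,\Phi_0)=|\psi|+O(M^{12})$, the point $c$ is within $o(1)$ of the part of the polygon's boundary between the two midpoints. On that part, $\ell_l$ is at most a negative constant for every $l\notin\{j,j+1\}$. Hence every other side or gate has $v_a\le-\Omega(M^{13})$ and negligible mass.

The three remaining groups have total mass $M^{-14+o(1)}$, by (C.3) and Lemma B.1. Write $\Delta_-,\Delta_+,\Delta_g$ for their increments of $\delta Y$ in one full step. The sum of these increments is $\Delta=M^{-214+o(1)}$.

*Step 2: the clock.* By (C.1),
$$\begin{aligned}\psi_{n+1}-\psi_n&\approx\tfrac12\omega_j\Delta,\\ \chi_{n+1}-\chi_n&\approx\tfrac12\omega_j(\Delta_--\Delta_+)\approx-(\psi_{n+1}-\psi_n)\,\partial_\psi G(\psi_{n+1/2},\Phi_{n+1/2}).\end{aligned}\tag{C.4}$$
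So $\psi$ increases at rate $M^{-14+o(1)}$ per unit time, through a range of length $\Theta(M^{13})$.

Moreover, $\Delta_g/\Delta=\Theta(\min\{1,e^{\Phi_0-|\psi|}\})$. A closed gate thus has negligible mass. For an open gate, summing over a complete episode gives
$$\sum\Delta_g=\Theta(\Phi_0),\qquad\sum\Delta_g^2=M^{-214+o(1)}\,\Phi_0.\tag{C.5}$$
The upper bounds also hold for partial sums.

*Step 3: the registers.* If the gate is closed, the registers move negligibly, by (C.1). Suppose it is open.

Conditionally on the gate, (C.2) gives $(e_1,e_2)$ mean $\approx\tanh\xi$. If the gate is guarded, $(e_3,e_4)$ has mean $\approx\tanh\zeta$, and the components of $\xi$ have zero bracket with those of $\zeta$. Therefore (C.1) yields
$$\xi_{n+1/2}\approx\xi_n+\lambda_n'J\tanh\xi_n,\qquad\xi_{n+1}\approx\xi_n+\lambda_nJ\tanh\xi_{n+1/2},$$
where $\lambda_n=\beta_iM^{-2}\Delta_g=o(1)$ and $\lambda'_n=(1+o(1))\lambda_n$.

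Initially $E(\xi)=O(M^{-2})$, and Lemma A.1 preserves this bound. So $q_i-\varphi(q)$ and $p_i$ stay $O(1)$. Over a complete episode, (C.5) gives
$$\sum\lambda_n^2\ge M^{216-214+1-o(1)}\quad(i\ne0),\qquad\sum\lambda_n^2\ge M^{204-214+12-o(1)}\quad(i=0).$$
The second bound uses that assignments to $q_0$ are unguarded. Both sums exceed $M$, so Lemma A.1 makes the final $\xi$ negligible. This gives (c).

If the gate is guarded, $\zeta$ obeys the same recursion with $\lambda_n=M^{106}\Delta_g$. Now $\sum\lambda_n^2\le M^{212-214+1+o(1)}$, so $E(\zeta)$ changes by at most $M^{-1+o(1)}$. In particular, $\Gamma$ changes by $o(1)$ and $(q_0,p_0)$ stays bounded.

Let $l\ne i$, with $l\ne0$ if the gate is guarded. The functions
$$q_l\qquad\text{and}\qquad p_l+(\beta_l/\beta_i)(\partial_l\varphi)\,p_i$$
have zero bracket with $v_j$, $v_{j+1}$ and every $v_{j,e}$. They are therefore conserved up to negligible errors. This gives $(q,p)=O(M^6)$ throughout. Together with the hypothesis on $\varphi$ and $p_i$, it also gives (d).

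For open and closed gates alike, we have shown that
$$|\Phi-\Phi_0|\le M^{-3/4}+\eta.\tag{C.6}$$
This includes half-steps, which change $\Phi$ by $O(M^{-92})$. Since $\eta\le\log N$ by (B.2), the last two bounds of (C.3) persist.

*Step 4: the remaining bound.* Direct differentiation gives
$$|\partial^2_\psi G|\le1,\qquad|\partial_\psi\partial_\Phi G|\le2e^{-||\psi|-\Phi|}.$$
By (C.4) and (C.6), one step therefore changes $\chi+G(\psi,\Phi_0)$ by
$$(\psi_{n+1}-\psi_n)\cdot O\Big(\delta+(M^{-3/4}+\eta)\,e^{-||\psi_n|-\Phi_0|}\Big).$$
The exponential has bounded integral in $\psi$, so the accumulated change is $O(M^{-3/4}+\eta)=O(1)$. The first bound of (C.3) persists, which completes the induction.

At the end of the episode, $\chi+G(\psi,\Phi_0)\approx\alpha v_{j+1}$. This proves (b) and, with Step 2, (a). ∎

**Proposition C.2.** *Between $n_0$ and $n_*$, the processor has mass $M^{-14+o(1)}$ and each completed round takes time $M^{27+o(1)}$. If $w\notin\mathcal L$, then $\delta Y_n(\mathsf G_P)=o(1)$. If $w\in\mathcal L$, each completed round after the first $2^s+1$ increases $\delta Y_n(\mathsf G_P)$ by $\Omega(M)$.*

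*Proof.* We check the hypotheses of Lemma C.1 by induction over the episodes. They hold at $n_0$, where $\alpha v_1=o(1)$.

By (a), at most $M^{1/2+o(1)}$ episodes fit in time $3\alpha\theta$. By (b) and (B.2), the initial value of $|\alpha v_j|$ in each episode is then $O(1)$, hence at most $s/2$.

By (c) and (d), the coordinates $p_1,\dots,p_4$ are $o(1)$ between episodes. The first clearing instruction for register $i$ that is executed makes $p_i$ negligible, and it remains so between episodes. Every register is cleared before its first nonconstant assignment. Each open gate thus performs its assignment with negligible error.

After $R\ge1$ rounds, the error in $(q_1,q_2)$ is therefore at most $C^Re^{-\Omega(M)}$, for a constant $C$ depending on the maps $F_m$. The initial error $O(M^{-30})$ does not contribute, because $F_1$ is constant. As $R\le M^{1/2+o(1)}$, the error is $o(1)$.

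It follows that the registers are uniformly bounded between episodes. At every guard, $\Gamma$ is within $o(1)$ of the exact program's value of $q_0$, which is at least $1/4$ away from every threshold. This completes the induction and shows that the open gates are exactly the instructions the program executes. The claims follow from Lemma C.1. ∎

## Appendix D. Proofs of the main results

*Proof of Theorem 3.1.* The entries of $S^w$ are computable in polynomial time, and the rows of the outputs are nonnegative. This proves (a). For (b), Lemma 2.1 shows that it suffices for the correct output to reach mass $1-4/K$ at some step.

*Step 1: $Z_n=(1-o(1))N$ for $n_0\le n\le n_*$.* Let $\mathsf O$ consist of the reservoir, outputs and triggers. Put $W_n=\sum_{a\in\mathsf O}e^{U_{n,a}}$, and let $\pi_t$ be $X_t$ conditioned on $\mathsf O$. By Lemma B.1, $W_{n_0}=(1-o(1))N$. Jensen's inequality gives
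$$\log(W_{n+1}/W_n)\ge\gamma_n\,\pi_n^\top SX_{n+1/2}.$$
On the right, the loader's contribution is negligible and the processor's is nonnegative. The contribution of $\mathsf O$ is $O(\delta^2\gamma_n^2)$, by skew-symmetry and because $\pi_{n+1/2}=\pi_n+O(\delta\gamma_n)$. The total loss is thus $O(\delta\theta)=o(1)$, while $W_n\le Z_n\le N$.

*Step 2: the race.* Let $n_1$ be the first $n\ge n_0$ at which a trigger's score exceeds $-\sqrt M$. Between $n_0$ and $\min\{n_1,n_*\}$, we have $y^\pm\le M^{-100}$. The reservoir then has mass $(K-2)/K+o(1)$. Each output has mass $1/K+o(1)$, and the two outputs' masses differ by $O(M^{-100})$.

By (B.1) and Proposition C.2, the loader's score falls at rate $(1+o(1))\delta_0/\delta$ per unit time. The triggers' scores start at $-(1+o(1))\alpha\theta$ and rise at rate $(K-3)/K+o(1)$. Therefore $n_1<n_*$, and
$$\tau_{n_1}=(1+o(1))\frac{K\alpha\theta}{K-3},\qquad U_{n_1,\mathsf L}\le-(2-o(1))\frac{\delta_0}{\delta}\,\theta\log K.\tag{D.1}$$

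At step $n_1$, (B.1) gives
$$U_{\mathsf t_+}-U_{\mathsf t_-}=-\alpha M+\delta Y(\mathsf G_P)+o(1).$$
By then, $M^{1/2+o(1)}\gg2^s$ rounds have been completed. By Proposition C.2, this difference is at least $M$ if $w\in\mathcal L$ and at most $-M$ otherwise. Call the trigger with the larger score the *winner*, and write $y$ for its variable $y^\pm$. At $n_1$, its score is $-\sqrt M+o(1)$.

*Step 3: the transfer.* Consider the next $M^{2/3}$ units of time, stopping at $n_*$ if necessary. The other trigger's score rises at rate at most $1$. Its mass thus stays negligible, and its variable $y^\mp$ stays $o(1)$.

By (B.2), $y\le\log K+o(1)$. So (B.1) shows that the loader's score rises by at most $(1+o(1))(\delta_0/\delta)\,\theta\log K$. In view of (D.1), $n_*$ does not occur in this interval.

By Step 1 and (B.1), the reservoir, the winner's output and the other output have masses
$$\frac{(K-2)e^{-y}}K,\qquad\frac{e^y}K,\qquad\frac1K,$$
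each up to $o(1)$. The winner holds the remaining mass, which is
$$\frac{(e^y-1)(K-2-e^y)}{Ke^y}+o(1).\tag{D.2}$$

While $e^y\le2$, the winner's score rises at rate at least $(K-6)/(2K)-o(1)\ge1/4$. Scores never exceed $\log N$, so $e^y>2$ after time $O(\sqrt M)$.

The rate of increase of $y$ is (D.2), which is at least $1/(2K^2)$ while $2\le e^y\le K-3$. After a further $O(1)$ units of time, we thus have $e^y\ge K-3$. The winner's output then has mass at least $1-4/K\ge1-\varepsilon$. ∎

*Proof of Corollary 3.2.* By the time hierarchy theorem, some $\mathcal L\in\mathrm{EXP}$ cannot be decided in time $O(2^{|w|})$. Once $2^{-|w|}\le\gamma$, comparing a prediction for $S^w$ with $1/2$ decides whether $w\in\mathcal L$. The bit-length of $S^w$ is polynomial in $|w|$, so a sufficiently small $c$ gives a contradiction. ∎

*Proof of Corollary 3.3.* Let $\mathcal L$ be the set of binary words ending in $1$. Among words of a given length $l$, only the constant $F_{1,1}$ depends on $w$, and $S^w$ is an affine function of it. These $2^l$ matrices thus lie on a line in lexicographic order, along which membership in $\mathcal L$ alternates.

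If $\Psi$ predicts OMD and $l$ is large, the set $\{\Psi>1/2\}$ meets this line in at least $2^{l-1}$ components. In an o-minimal structure, the sets of a definable family have a uniformly bounded number of components (van den Dries, 1998, Chapter 3). Applying this to the family of all lines gives a contradiction. ∎
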